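# A short global convergence proof for a primal interior-point method for inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Lukšan, Stuchlý and Vlček for their primal interior-point method, under their boundedness assumptions, step conditions and constraint qualification. One telescoping inequality drives the barrier parameter to zero, and one passage to the limit gives feasibility along a subsequence. The test for reducing the barrier parameter must be executed infinitely often. This is automatic if the test is made at every iteration, which is how the original proof uses it. If the test is skipped after unsuccessful steps, as in the printed algorithm, an example shows that the theorem can fail.

**Keywords:** Nonlinear programming, inequality constraints, interior-point methods, trust-region methods, global convergence.

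## 1 Introduction

We study the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad 1\le i\le m, \tag{1}$$

with continuously differentiable functions $f,c_i:R^n\to R$. We write $c=(c_1,\dots,c_m)^T$ and $A=[\nabla c_1,\dots,\nabla c_m]$, and denote the iterates by $x_k$, $k\in N=\{1,2,\dots\}$. Two assumptions are needed.

**Assumption 1.** The infimum of $f$ over $R^n$ is finite.

**Assumption 2.** The iterates lie in a set $\mathcal D$ on which $f$ and all $c_i$ are twice continuously differentiable and on which $\nabla f$, $\nabla^2f$, $c_i$, $\nabla c_i$, $\nabla^2c_i$ are bounded.

These are Assumptions 1–3 of Lukšan, Stuchlý and Vlček [5], except that $\mathcal D$ need not be convex. The iterates may be unbounded.

With slacks $s\in R^m$ and multipliers $u\in R^m$, the KKT conditions for (1) read

$$\nabla f(x)+A(x)u=0,\quad c(x)+s=0,\quad s\ge0,\quad u\ge0,\quad s_iu_i=0,\quad 1\le i\le m. \tag{2}$$

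The method of [5] eliminates $s$ from the function

$$f(x)-\mu\sum_{i=1}^m\log s_i+\frac1{2\mu}\sum_{i=1}^m(c_i(x)+s_i)^2, \tag{3}$$

takes trust-region steps in $x$, and reduces $\mu$ when the gradient is small. Theorem 1 of [5] asserts that the residuals in (2) vanish along a subsequence, provided that the linear independence constraint qualification (LICQ) holds in the limit.

The only earlier proof known to us is the one in [5]. It computes and estimates the barrier Hessian explicitly, quotes a lower bound on the steps and a convergence theorem from Powell [9], and obtains feasibility by partitioning the constraints and estimating a singular value. The appeal to [9] could be replaced by the standard trust-region analysis (see [2], and [10] for a recent treatment). That analysis derives a threshold for successful steps and a lower bound on the radius, and then treats finitely and infinitely many successful steps separately. Our proof of the theorem needs none of these stages. It rests on inequality (13) and limit (15), and uses only elementary calculus.

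The underlying ideas are not new. Obtaining a contradiction from summable trust-region radii goes back to Powell [8] (see also [6]). Inequality (13) is a linear relative of the Lyapunov inequalities used for stochastic trust-region methods [1]. Rescaling the gradient before taking the limit is the usual treatment of the quadratic penalty [7, Theorem 17.2]. Slack elimination is viewed as producing a smooth scalar penalty in [3], and a pair of roots like (4) is used in [4]. Our contribution is to combine these ideas into a direct proof, which also determines exactly when the theorem holds for the algorithm as printed in [5].

Section 2 recalls the method. Section 3 specifies the step and the barrier update, and explains a discrepancy between the algorithm and the proof in [5]. Section 4 contains the convergence proof. Section 5, which the proof does not use, shows by an example that the discrepancy matters.

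## 2 Description of the method

For $\mu>0$ and $t\in R$, put

$$s(t;\mu)=\frac{\sqrt{t^2+4\mu^2}-t}{2},\qquad u(t;\mu)=\frac{\sqrt{t^2+4\mu^2}+t}{2\mu}. \tag{4}$$

We apply these functions to vectors componentwise. They are positive and infinitely differentiable in $t$ on the whole real line, and

$$s(t;\mu)\,u(t;\mu)=\mu,\qquad t+s(t;\mu)=\mu\,u(t;\mu). \tag{5}$$

The slacks and multipliers of [5] are $s(c(x);\mu)$ and $u(c(x);\mu)$. Substituting the slacks into (3) gives the barrier function

$$B(x;\mu)=f(x)+\sum_{i=1}^m\varphi_\mu(c_i(x)),\qquad \varphi_\mu(t)=-\mu\log s(t;\mu)+\frac{(t+s(t;\mu))^2}{2\mu}. \tag{6}$$

**Lemma 1.** *Fix $\mu>0$. Then $B(\cdot\,;\mu)$ is continuously differentiable on $R^n$ and*

$$\nabla B(x;\mu)=\nabla f(x)+A(x)\,u(c(x);\mu). \tag{7}$$

*Under Assumptions 1 and 2, $B(\cdot\,;\mu)$ is bounded below on $\mathcal D$ and its Hessian is bounded on $\mathcal D$.*

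**Proof.** By (5), $\varphi_\mu'=-us'+u(1+s')=u$, which gives (7). The continuous functions $\varphi_\mu$, $\varphi_\mu'$, $\varphi_\mu''$ are bounded on a compact interval containing all values $c_i(x)$, $x\in\mathcal D$. Both bounds now follow from (6), since $\nabla^2(\varphi_\mu\circ c_i)=\varphi_\mu'(c_i)\nabla^2c_i+\varphi_\mu''(c_i)\nabla c_i\nabla c_i^T$. □

We state the algorithm in the setting of [5, Section 4]: computations are exact, and the stopping tolerance and the lower bound for $\mu$ are zero.

**Algorithm 1.**

**Data:** $0<\tau<1$, $\;0<\underline\rho<\overline\rho<1$, $\;0<\underline\beta<1<\overline\beta$, $\;\overline\Delta>0$.

**Input:** $x_1\in R^n$, $\;\mu_1>0$, $\;0<\Delta_1\le\overline\Delta$. Steps 1–4 are repeated for $k=1,2,\dots$.

**Step 1:** *Direction.* Put $g_k=\nabla B(x_k;\mu_k)$, $H_k=\nabla^2B(x_k;\mu_k)$ and $Q_k(d)=g_k^Td+\frac12d^TH_kd$. Find $d_k$ that approximately minimizes $Q_k$ in the trust region, in the sense of (11) below.

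**Step 2:** *Acceptance.* Compute

$$\rho_k=\frac{B(x_k+d_k;\mu_k)-B(x_k;\mu_k)}{Q_k(d_k)}. \tag{8}$$

Put $x_{k+1}=x_k+d_k$ if $\rho_k>0$, and $x_{k+1}=x_k$ otherwise.

**Step 3:** *Radius.* Put

$$\Delta_{k+1}=\begin{cases}\underline\beta\Delta_k,&\rho_k<\underline\rho,\\ \Delta_k,&\underline\rho\le\rho_k\le\overline\rho,\\ \min(\overline\beta\Delta_k,\overline\Delta),&\rho_k>\overline\rho.\end{cases} \tag{9}$$

**Step 4:** *Barrier parameter.* With the set $K$ of test iterations specified in Section 3, put

$$\mu_{k+1}=\begin{cases}\|g_k\|^2,&k\in K\ \text{ and }\ \|g_k\|^2\le\tau\mu_k,\\ \mu_k,&\text{otherwise.}\end{cases} \tag{10}$$

## 3 Implementation details

The direction must satisfy the usual Cauchy decrease conditions

$$\|d_k\|\le\overline\delta\Delta_k,\qquad -Q_k(d_k)\ge\sigma\|g_k\|\min\left(\Delta_k,\frac{\|g_k\|}{\|H_k\|}\right), \tag{11}$$

where $\overline\delta,\sigma>0$ are constants and the quotient is read as $+\infty$ if $H_k=0$.

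This covers every direction admitted by the analysis in [5]. The conditions there are the first inequality of (11), the bound $-Q_k(d_k)\ge\underline\sigma\|g_k\|\min(\|d_k\|,\|g_k\|/\|H_k\|)$, and the requirement that $H_kd_k=-g_k$ whenever $\|d_k\|<\underline\delta\Delta_k$. For $g_k\ne0$, the last requirement gives $\|d_k\|\ge\min(\underline\delta\Delta_k,\|g_k\|/\|H_k\|)$. Hence (11) holds with $\sigma=\underline\sigma\min(1,\underline\delta)$.

Two choices of $K$ occur in [5].

**Rule A:** $K=N$. This is formula (29) of [5], as it is used in the convergence proof there (Lemma 5, part (b)).

**Rule B:** $K=\{k\in N:\rho_k\ge\underline\rho\}$. This is what Step 7 of the algorithm printed in [5] prescribes.

We treat both rules at once, using only the fact that $\rho_k\ge\underline\rho$ implies $k\in K$.

## 4 Global convergence

As in [5], we consider an infinite run of the algorithm. For its steps to be defined, we must have $\mu_k>0$ and $Q_k(d_k)\ne0$, so $Q_k(d_k)<0$ by (11). We write $s_k=s(c(x_k);\mu_k)$ and $u_k=u(c(x_k);\mu_k)$.

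**Lemma 2.** *Let Assumptions 1 and 2 hold and let $K$ be infinite. Then $\mu_k\to0$.*

**Proof.** Each change of $\mu_k$ multiplies it by a factor of at most $\tau$. If the claim fails, we may therefore discard finitely many iterations and assume that $\mu_k=\mu$ for all $k$. Write $B=B(\cdot\,;\mu)$ and $\varepsilon=\frac12\sqrt{\tau\mu}$. By (10), $\|g_k\|>2\varepsilon$ for $k\in K$. The values $B(x_k)$ do not increase. By Lemma 1, they are bounded below and $\|H_k\|\le L$ for some $L>0$. Since $\Delta_k\le\overline\Delta$, condition (11) gives

$$-Q_k(d_k)\ge a\Delta_k\quad\text{whenever}\quad\|g_k\|\ge\varepsilon, \tag{12}$$

where $a=\sigma\varepsilon\min(1,\varepsilon/(L\overline\Delta))$.

(a) Put $C=\overline\beta/(\underline\rho a)$. For every $k$,

$$\Delta_{k+1}\le\underline\beta\Delta_k+C\,\bigl(B(x_k)-B(x_{k+1})\bigr). \tag{13}$$

Indeed, both terms on the right are nonnegative. If $\rho_k<\underline\rho$, the first equals $\Delta_{k+1}$. Otherwise $k\in K$, and the second is at least $\overline\beta\Delta_k\ge\Delta_{k+1}$ by (8) and (12). Summing (13) over $k\le p$ yields

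$$(1-\underline\beta)\sum_{k=1}^p\Delta_k\le\Delta_1+C\,\bigl(B(x_1)-B(x_{p+1})\bigr),$$

so $\sum_k\Delta_k<\infty$.

(b) Since $\|x_{k+1}-x_k\|\le\|d_k\|\le\overline\delta\Delta_k$, it follows that $d_k\to0$ and that $x_k$ converges to some $\bar x$. Thus $g_k\to\nabla B(\bar x)$. This limit has norm at least $2\varepsilon$ because $K$ is infinite, so (12) applies to all large $k$. The mean value theorem gives $B(x_k+d_k)-B(x_k)=\nabla B(y_k)^Td_k$ with $y_k\to\bar x$. Hence, for large $k$,

$$|\rho_k-1|\le\frac{\overline\delta}{a}\,\Bigl\|\nabla B(y_k)-g_k-\tfrac12H_kd_k\Bigr\|\to0. \tag{14}$$

By (9), the positive numbers $\Delta_k$ are then eventually nondecreasing, which contradicts (a). □

**Remark 1.** In the situation of Lemma 2, $\mu_k$ changes infinitely often, so the set $N_1=\{k\in N:\|g_k\|^2\le\tau\mu_k\}$ is infinite. By Assumption 2, it has an infinite subset $N_2$ along which $c(x_k)\to c^*$ and $A(x_k)\to A^*$. Following [5], we say that *LICQ holds in the limit* if the columns of $A^*$ indexed by $M=\{i:c_i^*\ge0\}$ are linearly independent.

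**Theorem 1.** *Let Assumptions 1 and 2 hold, and let Algorithm 1 use either Rule A, or Rule B with $K$ infinite. Let $N_2$ be any set as in Remark 1. Then $s_k>0$, $u_k>0$ and*

$$\|g_k\|\xrightarrow{N_2}0,\qquad s_{k,i}\,u_{k,i}\xrightarrow{N_2}0,\quad1\le i\le m.$$

*If LICQ holds in the limit, then also $\|c(x_k)+s_k\|\xrightarrow{N_2}0$.*

**Proof.** Positivity follows from (4). By Lemma 2, $s_{k,i}u_{k,i}=\mu_k\to0$, and $\|g_k\|^2\le\tau\mu_k\to0$ along $N_2$. Letting $\mu_k\to0$ in (4) and (5), we find

$$c(x_k)+s_k=\mu_ku_k\xrightarrow{N_2}v,\qquad\text{where}\quad v_i=\max(c_i^*,0). \tag{15}$$

By (7), $\mu_kg_k=\mu_k\nabla f(x_k)+A(x_k)\,\mu_ku_k$. Since $\nabla f(x_k)$ is bounded, the limit of this identity along $N_2$ is $0=A^*v$. The components of $v$ outside $M$ vanish, so LICQ gives $v=0$. □

**Corollary 1.** *Let the hypotheses of Theorem 1 hold, including LICQ in the limit, and let $\{x_k\}$ be bounded. Then $\{(x_k,s_k,u_k)\}$ has a cluster point satisfying (2).*

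**Proof.** Shrink $N_2$ so that $x_k\to x^*$, and take all limits along $N_2$. By Theorem 1, $s_k\to-c^*$. Thus $u_{k,i}=\mu_k/s_{k,i}\to0$ for $i\notin M$, and (7) gives $A_M(x_k)u_{k,M}\to-\nabla f(x^*)$, where the subscript $M$ selects columns or components. If $M\ne\emptyset$, the left inverses $(A_M^TA_M)^{-1}A_M^T$ at $x_k$ exist for large $k$ and converge by LICQ. So $u_k$ converges, and Theorem 1 gives (2) in the limit. □

**Remark 2.** Under Rule A, these are Theorem 1 and Corollary 1 of [5], with no added hypothesis. Under Rule B, the condition on $K$ is necessary as well as sufficient: if $K$ is finite, then $s_{k,i}u_{k,i}=\mu_k$ is eventually a positive constant. Theorem 1 therefore covers every run for which the assertion of [5] is true.

## 5 A counterexample for Rule B

Under Rule B, the set $K$ can be empty, even for infinitely differentiable data and exact solutions of the subproblems.

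**Example 1.** Let $n=m=1$ and $c_1\equiv-1$, so that $B(\cdot\,;\mu)$ and $f$ differ by a constant. Put $\beta=\underline\beta$ and $\eta=\underline\rho(1-\beta)/2$. Choose an infinitely differentiable function $\psi:R\to[0,1]$ that vanishes outside $[1-\eta,1+\eta]$ and has $\psi(1)=1$, hence $\psi'(1)=0$. Define $f$ by

$$f(0)=0,\qquad f'(x)=\sum_{k=1}^\infty2^{-k^2}\psi(\beta^{-k}x).$$

Since $\sum_k2^{-k^2}\beta^{-jk}<\infty$ for every $j$, the function $f$ is infinitely differentiable and each of its derivatives is bounded. Also $f\ge0$, so Assumptions 1 and 2 hold with $\mathcal D=R$. The terms of the series have disjoint supports, because $\eta(1+\beta)<1-\beta$. Therefore $f'(\beta^k)=2^{-k^2}$ and $f''(\beta^k)=0$.

Take $\overline\Delta=1$, $x_1=\beta$ and $\Delta_1=(1-\beta)\beta$. Suppose that $x_k=\beta^k$ and $\Delta_k=(1-\beta)\beta^k$. The model $Q_k$ is linear, and its exact minimizer in the trust region is $d_k=-\Delta_k$. This is also the dog-leg step of [5]. It leads to the point $\beta^{k+1}$, and

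$$0<f(\beta^k)-f(\beta^{k+1})\le\eta\beta^k2^{-k^2}+\eta\beta^{k+1}2^{-(k+1)^2}<2\eta\beta^k2^{-k^2}=-\underline\rho\,Q_k(d_k).$$

Thus $0<\rho_k<\underline\rho$, so $x_{k+1}=\beta^{k+1}$ and $\Delta_{k+1}=(1-\beta)\beta^{k+1}$. By induction this holds for every $k$, and Rule B gives $K=\emptyset$. The iterates converge, $g_k\to0$, and LICQ holds vacuously. Nevertheless $s_ku_k=\mu_1>0$ for all $k$, so complementarity fails along every subsequence.

The failure comes from steps that are accepted but do not trigger the barrier test, and Rule A removes it. Yuan [11] gave a different example of failure caused by accepting every decrease, in unconstrained minimization.
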